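# Optimal pilot kernels and exact asymptotic constants for smoothed bootstrap estimation of kernel density bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi and Nishiyama extended the smoothed bootstrap to higher order kernels and expanded the bias and variance of the resulting bias estimator. We determine, with exact asymptotic constants, how well any estimator can do, and we construct pilots with which the bootstrap attains these limits. The density is univariate, and the kernel is bounded, even, compactly supported and of order $L$. At a point, we find the optimal trade-off between worst-case bias and variance when a derivative of order $s>L$ is locally bounded in $L_p$, $2\le p\le\infty$; the case $p=\infty$ needs a Fourier condition on the kernel. Under integrated squared error, we find the minimax risk on Sobolev balls of every positive smoothness. One data-driven pilot attains this risk for all bandwidths in $(0,1]$ simultaneously.

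keywords **kernel density estimation, smoothed bootstrap, bias-variance trade-off, sharp adaptation.**

## 1 Introduction

A kernel density estimator (KDE) needs no parametric model, but it is biased. At the usual bandwidths the bias is as large as the standard deviation, and the ordinary bootstrap estimates it by zero.

There are two common ways to estimate this bias. The first plugs a derivative estimate into the leading term of its expansion [1]. The second, the smoothed bootstrap, computes the exact bias under a pilot density estimate [9]. Yi and Nishiyama [18] used signed weights to make the second method available for higher order kernels. Their Theorem 2 gives its bias and variance for a fixed pilot kernel and deterministic bandwidths. Pilot bandwidths that depend on the main bandwidth are studied in [4], and in regression a related bootstrap correction shortens confidence intervals [3].

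These results analyse particular procedures. In this study we compare the smoothed bootstrap with all estimators of the bias, linear or not. For bounded, even, compactly supported kernels of order $L$, our contributions are the following.

- We find the asymptotically smallest worst-case bias at a prescribed worst-case variance, when $f^{(s)}$ is locally bounded in $L_p$ with $s>L$ and $2\le p\le\infty$. A smoothed bootstrap attains it. For $p=\infty$ we assume that the Fourier transform of the kernel equals one only at the origin (Theorem 1).
- For $p=2$, one explicit pilot is optimal for every kernel and every ratio of the two bandwidths. Under the smoothness assumed in [18], it has bias of smaller order and variance of the same order as found there (Theorem 2).
- We find the exact asymptotic minimax integrated risk on Sobolev balls, uniformly over bandwidths in $(0,1]$. A data-driven pilot attains it without knowing the smoothness, even if the bandwidth is selected from the same sample (Theorem 3).
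- At each fixed density with the Sobolev smoothness used for the optimal bandwidth in [18], the error of this estimator is negligible relative to the risk of their estimator with its best pilot bandwidth (Theorem 4).

Our arguments build on earlier ideas. Low [14] showed, by the Cramér–Rao inequality, that affine estimators give the exact bias-variance trade-off for linear functionals in Gaussian models; see also [5, 6]. Spline estimators are minimax among linear estimators for all linear functionals at once, a result that goes back to Speckman (see [13]), and their equivalent kernel appears in [17]. Theorems 1 and 2 treat the density model, with a functional that changes with the sample size, and show that the optimum can be given bootstrap form.

Our data-driven pilot is an Efromovich–Pinsker blockwise filter. Such filters attain Pinsker's bound [15] for densities [8, 16], for a function together with its derivatives [7], and in inverse problems [2]. Those results concern fixed targets. The new parts of Theorem 3 are the risk formula for the bias over the whole range of bandwidths, and its attainment with the supremum over bandwidths inside the expectation.

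Section 2 reviews the estimator of [18]. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Kernel density bias and the smoothed bootstrap

### 2.1 The estimator and its bias

**Assumption 1.** *$X_1,\dots,X_n$ are independent with Lebesgue density $f$ on $\mathbb R$.*

**Assumption 2.** *$K$ is bounded, even, compactly supported and of even order $L\ge2$. That is, $\int K=1$, its moments of orders $1,\dots,L-1$ vanish, and $\mu=\int u^LK(u)du/L!\ne0$.*

We write $G_h=h^{-1}G(\cdot/h)$ for dilation, $D$ for differentiation, $\delta$ for the unit mass at zero, and $\varphi_G(t)=\int e^{itu}G(u)du$. The KDE $\hat f_{K,h}(x)=n^{-1}\sum_iK_h(x-X_i)$ has bias

$$B_h=T_h*f,\qquad T_h=K_h-\delta .$$

Put

$$m(t)=\varphi_K(t)-1,\qquad \omega(t)=\min(1,|t|)^L .$$

The function $m$ is real, even and analytic. It satisfies $|m(t)|\sim|\mu|t^L$ at zero and $m(t)\to-1$ at infinity. Hence it has finitely many real zeros, and $|m|\le C\omega$.

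### 2.2 Smoothed bootstrap with a signed pilot

**Assumption 3.** *The pilot kernel $H$ is even, compactly supported, $L$ times continuously differentiable and of even order $L'\ge2$.*

Draw $X_i^*$ from the empirical distribution and, independently, $U_i^*$ from a positive continuous density $g$. The method of [18] computes the KDE from the points $X_i^*+bU_i^*$ with weights $H(U_i^*)/g(U_i^*)$. Its conditional mean minus $\hat f_{H,b}$ is the bias estimator

$$\hat B^+=T_h*\hat f_{H,b}. \tag{1}$$

Let $h,b\to0$, and let $f$ have $L+L'$ continuous derivatives near $x$. Theorem 2 of [18] gives $\hat B^+(x)$ a leading bias term and a variance of the respective orders

$$h^Lb^{L'}\qquad\text{and}\qquad \frac{\omega(h/b)^2}{nb}. \tag{2}$$

## 3 Main results

### 3.1 The exact trade-off between bias and variance

Fix an integer $s>L$, an exponent $2\le p\le\infty$, constants $A,Q>0$, and an open interval $\mathcal U\ni x$ of length less than $1/A$. Let $\mathcal F_p$ be the set of densities such that $f\le A$ on $\mathcal U$, $f^{(s-1)}$ is absolutely continuous on $\mathcal U$, and $\|f^{(s)}\|_{L_p(\mathcal U)}\le Q$. The smoothness assumption of [18] corresponds to $p=\infty$ and $s=L+L'$.

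For $0<\rho<\infty$ put $\bar T_\rho=T_\rho/\omega(\rho)$. Its limits as a distribution are $\bar T_0=\mu D^L\delta$ and $\bar T_\infty=-\delta$. Define

$$\beta(\rho)=\sup\big\{\langle\bar T_\rho,g\rangle-\|g\|_2:\ g\in C_c^\infty,\ \|D^sg\|_p\le1\big\}.$$

Given deterministic bandwidths $h,b\to0$, we write

$$\rho=\frac hb,\qquad V_n=\frac{A\,\omega(\rho)^2}{nb},\qquad R_n=Q\,\omega(\rho)\,b^{s-1/p}.$$

No condition is placed on the ratio $\rho$. The next assumption is used only where stated.

**Assumption 4.** *$\varphi_K(t)\ne1$ for every real $t\ne0$.*

It holds for nonnegative kernels. It also holds for the order $L$ kernels with $\varphi_K=1-(1-\varphi_G)^{L/2}$, where $G$ is a nonnegative kernel.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 4 if $p=\infty$. Then $\beta$ is finite, positive and continuous on $[0,\infty]$, and the following hold as $n\to\infty$ with $h,b\to0$.*

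*(i) Every sequence of estimators $\check B$ of $B_h(x)$ with $\sup_{\mathcal F_p}Var\{\check B\}\le(1+o(1))V_n$ satisfies*

$$\sup_{\mathcal F_p}|Bias\{\check B\}|\ge(\beta(\rho)-o(1))R_n .$$

*(ii) There are deterministic $C^\infty$ pilots $H$, depending on $n$ and each satisfying Assumption 3, such that for large $n$*

$$\sup_{\mathcal F_p}Var\{\hat B^+(x)\}\le V_n,\qquad \sup_{\mathcal F_p}|Bias\{\hat B^+(x)\}|\le(\beta(\rho)+o(1))R_n .$$

**Remark 1.** *Every variance level of the order in (2) equals $V_n$ after $b$ is changed by a bounded factor. For $p=\infty$ and $s=L+L'$, the optimal bias has order $\min(h,b)^Lb^{L'}$. The bias order in (2) exceeds it by the factor $(h/b)^L$ when $h>b$.*

For $p=2$ the solution is explicit. Let $S$ be the spline kernel, defined by $\varphi_S(t)=1/(1+t^{2s})$. Fix an even $\chi\in C_c^\infty$ that equals one near zero, and truncate $S$ by setting

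$$H=S+(-1)^sD^{2s}\big[\{1-\chi(\sqrt b\,\cdot)\}S\big]. \tag{3}$$

This pilot does not depend on $K$, $h$, $A$ or $Q$. Put

$$v(\rho)^2=\frac1\pi\int_0^\infty\frac{m(\rho t)^2}{(1+t^{2s})^2}dt,\qquad d(\rho)^2=\frac1\pi\int_0^\infty\frac{t^{2s}m(\rho t)^2}{(1+t^{2s})^2}dt .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $s>L$ be an integer, and let $h,b\to0$. The pilot (3) satisfies Assumption 3 for small $b$, and $v(\rho)\asymp d(\rho)\asymp\omega(\rho)$. With this pilot the following hold.*

*(i) We have*

$$\sup_{\mathcal F_2}Var\{\hat B^+(x)\}\le(1+o(1))\frac{Av(\rho)^2}{nb},\qquad \sup_{\mathcal F_2}|Bias\{\hat B^+(x)\}|\le(1+o(1))Qd(\rho)b^{s-1/2}.$$

*Every estimator obeying this variance bound has worst-case absolute bias at least $(1-o(1))Qd(\rho)b^{s-1/2}$.*

*(ii) For each fixed $f$ with $s$ continuous derivatives near $x$,*

$$Bias\{\hat B^+(x)\}=o\big(\min(h,b)^Lb^{s-L}\big),\qquad Var\{\hat B^+(x)\}=\frac{(f(x)+o(1))v(\rho)^2}{nb}.$$

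With $s=L+L'$, part (ii) improves the bias order in (2) for every behaviour of $h/b$, with no further smoothness of $f$.

### 3.2 A data-driven pilot

The pilots above use $s$ and require a choice of $b$. Under integrated squared error neither is needed. Let $\hat\varphi(t)=n^{-1}\sum_ke^{itX_k}$, and for $j\ge1$ put

$$I_j=[(j-1)^2,j^2),\qquad \sigma_j^2=\frac{2j-1}{n},\qquad Y_j=\int_{I_j}|\hat\varphi|^2,\qquad \epsilon_j=\frac1{\log(j+2)}.$$

Following the blockwise construction in [8], set

$$\hat\lambda_j=\begin{cases}1-\sigma_j^2/Y_j&\text{if } j\le n^2\text{ and }Y_j>(1+\epsilon_j)\sigma_j^2,\\ 0&\text{otherwise.}\end{cases}$$

Let $\hat H\in L_2$ have Fourier transform $\hat\lambda_j$ on $|t|\in I_j$, and define

$$\tilde B_h=T_h*\hat f_{\hat H,1}.$$

This is (1) with $\hat H$ held fixed during resampling. Although $\hat H$ need not be integrable, the bootstrap mean exists because $K$ has compact support.

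For real $s\ge0$ write $|f|_s^2=\pi^{-1}\int_0^\infty t^{2s}|\varphi_f(t)|^2dt$. Let $\mathcal S(s,Q)$ be the set of densities with $|f|_s\le Q$, and define

$$\mathcal P_n(h)=\inf_{\kappa>0}\Big\{Q^2\kappa^2+\frac1{\pi n}\int_0^\infty\big(|m(ht)|-\kappa t^s\big)_+^2dt\Big\}. \tag{4}$$

**Theorem 3.** *Under Assumptions 1 and 2, for all real $s>0$ and $Q>0$,*

$$\inf_{\check B}\sup_{f\in\mathcal S(s,Q)}E\|\check B-B_h\|_2^2=(1+o(1))\,\mathcal P_n(h)\quad\text{uniformly in }0<h\le1, \tag{5}$$

*where the infimum is over all estimators. Moreover,*

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal S(s,Q)}E\sup_{0<h\le1}\frac{\|\tilde B_h-B_h\|_2^2}{\mathcal P_n(h)}=1. \tag{6}$$

**Remark 2.** *The supremum over $h$ in (6) is inside the expectation. The upper bound therefore remains valid when the curve $h\mapsto B_h$ is evaluated at a random bandwidth in $(0,1]$, such as a cross-validated one.*

**Remark 3.** *Lemma 4 gives*

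$$\mathcal P_n(h)\asymp n^{-2s/(2s+1)}\min\{1,hn^{1/(2s+1)}\}^{2\min(s,L)}.$$

*If $s\le L$ and $nh^{2s+1}\to0$, then $\mathcal P_n(h)\sim Q^2h^{2s}\sup_{t>0}m(t)^2/t^{2s}$. This bounds the risk of the estimator zero, so in that range no method improves asymptotically, in the worst case, on ignoring the bias.*

### 3.3 Comparison of $\hat B^+$ and $\tilde B$

We now compare the two estimators at a fixed density. We give $\hat B^+$ its best pilot bandwidth, which may depend on $f$ and $h$. Put

$$M_n(h)=\inf_{b>0}E\|\hat B^+-B_h\|_2^2,\qquad \mathcal E_n=E\sup_{0<h\le1}\frac{\|\tilde B_h-B_h\|_2^2}{M_n(h)}.$$

**Theorem 4.** *Let Assumptions 1–3 hold with $H$ fixed, and let $f\in L_2$.*

*(i) If $|f|_{L+L'}<\infty$, then $\mathcal E_n\to0$.*

*(ii) If Assumption 4 holds, then $\limsup_n\mathcal E_n\le1$, with no smoothness condition on $f$.*

The condition in (i) is the one under which the optimal bandwidth formula in Appendix C of [18] is defined.

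## 4 Conclusions

With a suitable pilot, the generalized smoothed bootstrap is asymptotically optimal among all estimators of the KDE bias in two senses. It attains the pointwise bias-variance trade-off under the conditions of Theorem 1, and it attains the minimax integrated risk on Sobolev balls adaptively.

The results are first order, and we make no claim about small samples. The pointwise theorems assume known smoothness and constrain bias and variance separately, so they do not give the minimax constant for pointwise mean squared error. That constant, and pointwise adaptation, are left for future work.

## A Auxiliary lemmas

### A.1 The pointwise problem

Take $x=0$ and let $1/p+1/q=1$, so that $1\le q\le2$. Since $T_1$ annihilates polynomials of degree less than $L$, integrating it $L$ times gives $T_1=D^LP$. Here $P$ is continuous, even and compactly supported, and $\int P=\mu$. Thus $T_\rho=\rho^LD^L(P_\rho)$. Treating $\rho\le1$ and $\rho\ge1$ separately, we obtain

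$$\|\bar T_\rho*G\|_r\le C(\|G\|_r+\|D^LG\|_r),\qquad 0\le\rho\le\infty,\quad 1\le r\le2. \tag{7}$$

**Lemma 1.** *Under the conditions of Theorem 1, $\beta$ is finite, positive and continuous on $[0,\infty]$. For each $\epsilon>0$ there is $C_\epsilon$ with the following property. For every $0<\rho<\infty$ there are an even $H\in C_c^\infty$ with $\int H=1$ and a function $\Phi$, both supported in $\{|y|\le C_\epsilon(1+\rho)\}$, such that*

$$\bar T_\rho-\bar T_\rho*H=D^s\Phi, \tag{8}$$

$$\|\bar T_\rho*H\|_2\le1,\qquad \|\Phi\|_q\le\beta(\rho)+\epsilon .$$

*Proof.* **Step 1: a reference pilot.** Take an even $H^\circ\in C_c^\infty$ of order at least $s$. Then $\delta-H^\circ=D^s\Phi^\circ$, where $\Phi^\circ$ has compact support and bounded derivatives up to order $s-1\ge L$. By (7), dilating $H^\circ$ enough makes $\|\bar T_\rho*H^\circ\|_2\le1/2$ for all $\rho$.

Whenever (8) holds and $\|\bar T_\rho*H\|_2\le1$, Hölder's inequality gives

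$$\beta(\rho)\le\|\Phi\|_q. \tag{9}$$

The choice $H=H^\circ$, $\Phi=\bar T_\rho*\Phi^\circ$ shows that $\beta$ is bounded. It is positive because $\bar T_\rho\notin L_2$. As a supremum of continuous functions of $\rho\in[0,\infty]$, it is lower semicontinuous.

**Step 2: $P_\rho*C_c^\infty$ is dense in $L_q$.** If $g\in L_p$ annihilates this space, then $P_\rho*g=0$. The Fourier transform of $g$ is therefore supported on the finite set $\{t\ne0:m(\rho t)=0\}$. So $g$ is a finite sum of polynomials times functions $e^{ity}$, and it vanishes if $p<\infty$. If $p=\infty$, the set is empty by Assumption 4, and again $g=0$.

**Step 3: one value $\rho_0\in[0,\infty]$.** Write $T=\bar T_{\rho_0}=D^k\Pi$, where

$$(k,\Pi)=\begin{cases}(L,\ \mu\delta)&\rho_0=0,\\ (L,\ \max(1,\rho_0)^LP_{\rho_0})&0<\rho_0<\infty,\\ (0,\ -\delta)&\rho_0=\infty.\end{cases}$$

By homogeneity, $\langle T,g\rangle\le\|g\|_2+\beta(\rho_0)\|D^sg\|_p$ on $C_c^\infty$. Apply the Hahn–Banach theorem to the pairs $(g,D^sg)$ in $L_2\times L_p$, with $C_0$ in place of $L_\infty$. It gives

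$$T=\psi+D^s\Phi^*,\qquad\|\psi\|_2\le1,\qquad\|\Phi^*\|_q\le\beta(\rho_0).$$

For $p=\infty$, $\Phi^*$ is at first only a finite measure. However, $U=T*\Phi^\circ-\Phi^*$ satisfies $D^sU=\psi-T*H^\circ\in L_2$. So in all cases $U$ and $\Phi^*$ are functions in $L_q$.

Consider the norm $\|\cdot\|_q+\|D^s\cdot\|_2$. Choose a mollifier $\zeta\in C_c^\infty$ with $\zeta*U$ close to $U$ in this norm. Since $q\le2$, Young's inequality shows that convolution with $\zeta$ is bounded from $L_q$ into this norm. Also, $\Pi*C_c^\infty$ is dense in $L_q$, by Step 2 or trivially. Hence there is $G\in C_c^\infty$ with $\Pi*G$ within $\epsilon/3$ of $U$ in this norm.

Put $H=H^\circ+D^{s-k}G$ and $\Psi=D^k\Phi^\circ-G$. Then $\int H=1$ and $\delta-H=D^{s-k}\Psi$, where $\Psi$ is bounded and compactly supported. Moreover,

$$T*H=\psi+D^s(\Pi*G-U),\qquad \Pi*\Psi=\Phi^*+U-\Pi*G .$$

Thus (8) holds at $\rho_0$ with $\Phi=\Pi*\Psi$, $\|T*H\|_2\le1+\epsilon/3$ and $\|\Phi\|_q\le\beta(\rho_0)+\epsilon/3$.

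**Step 4: a neighbourhood of $\rho_0$.** If $\rho_0<\infty$, keep $H$ and $\Psi$ and let $\Pi$ vary with $\rho$. Then $\Pi*D^LH$ and $\Pi*\Psi$ vary continuously in $L_2$ and $L_q$ respectively.

If $\rho_0=\infty$, then for $\rho\ge1$ we have $\bar T_\rho*H=K_\rho*H-H$, and (8) holds with $\Phi=K_\rho*\Psi-\Psi$. As $\rho\to\infty$, $\|K_\rho*H\|_2\to0$, and $\|K_\rho*\Psi\|_q\to0$ if $q>1$.

If $q=1$, we have instead $\|K_\rho*\Psi-cK_\rho\|_1\to0$ with $c=\int\Psi$. By Step 2, choose $F\in C_c^\infty$ with $\|P*F-cK\|_1\le\epsilon/3$, and add $\rho^{-L}D^{s-L}(F_\rho)$ to $H$. This subtracts $(P*F)_\rho$ from $\Phi$ and changes $\bar T_\rho*H$ by $O(\rho^{-s-1/2})$ in $L_2$.

In every case, for $\rho$ near $\rho_0$ we obtain (8) with $\|\bar T_\rho*H\|_2\le1+\epsilon$, with $\|\Phi\|_q\le\beta(\rho_0)+\epsilon$, and with supports of radius $O(1+\rho)$.

**Step 5: conclusion.** Replace $H$ by its even part and $\Phi(y)$ by $\{\Phi(y)+(-1)^s\Phi(-y)\}/2$. Neither norm increases. Then, with $\epsilon<1/2$, replace $H$ by $(1-2\epsilon)H+2\epsilon H^\circ$ and change $\Phi$ accordingly. Now $\|\bar T_\rho*H\|_2\le1$ and $\|\Phi\|_q\le\beta(\rho_0)+C\epsilon$.

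By (9), $\beta$ is upper semicontinuous, and hence continuous. Covering the compact set $[0,\infty]$ by finitely many such neighbourhoods and renaming $\epsilon$ completes the proof. ∎

**Lemma 2.** *Let $h,b\to0$ and $\rho\to\rho_0\in[0,\infty]$. Suppose that $\sup_{\mathcal F_p}Var\{\check B\}\le(c^2+o(1))V_n$ with $c>0$. Then for every $g\in C_c^\infty$ with $\|D^sg\|_p\le1$,*

$$\liminf R_n^{-1}\sup_{\mathcal F_p}|Bias\{\check B\}|\ge\langle\bar T_{\rho_0},g\rangle-c\|g\|_2 .$$

*Proof.* We use a one-dimensional submodel, as in [14]. Fix $0<A'<A$ and a positive smooth density $f_0$ equal to $A'$ on $\mathcal U$. Fix also a smooth density $k$ with compact support outside $\mathcal U$. Put

$$g_n=Qb^{s-1/p}g(\cdot/b),\qquad f_\theta=f_0+\theta\Big(g_n-k\int g_n\Big),\qquad|\theta|\le1 .$$

For large $n$ these densities lie in $\mathcal F_p$, and under $f_\theta$ we have $B_h(0)=\theta R_n\langle\bar T_\rho,g\rangle$.

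Since $(\int g_n)^2=O(b\|g_n\|_2^2)$, the Fisher information of one observation is $(1+o(1))\|g_n\|_2^2/A'$, uniformly in $\theta$. The mean $E_\theta\check B$ is a polynomial in $\theta$, and the Cramér–Rao inequality gives

$$\Big|\frac d{d\theta}E_\theta\check B\Big|\le R_n\big\{c\sqrt{A/A'}\,\|g\|_2+o(1)\big\}.$$

The bias at $\theta=-1$ minus the bias at $\theta=1$ is therefore at least

$$2R_n\big\{\langle\bar T_\rho,g\rangle-c\sqrt{A/A'}\,\|g\|_2-o(1)\big\}.$$

Let $n\to\infty$ and then $A'\uparrow A$. ∎

### A.2 The integrated problem

Put

$$a_j^2=\int_{I_j}|\varphi_f|^2,\qquad w_j=\sup_{t\in I_j}m(ht)^2,\qquad \alpha_j=\frac{a_j^2\sigma_j^2}{a_j^2+\sigma_j^2}=\min_{\lambda\in\mathbb R}\{(1-\lambda)^2a_j^2+\lambda^2\sigma_j^2\}.$$

The choice $\lambda=(1-k/\sqrt w)_+$ in such a minimum gives, for $w\ge0$ and $k>0$,

$$w\,\frac{a^2\sigma^2}{a^2+\sigma^2}\le k^2a^2+\sigma^2(\sqrt w-k)_+^2. \tag{10}$$

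The function $m(e^y)/\omega(e^y)$ is bounded and uniformly continuous, and the ratio of the endpoints of $I_j$ tends to one. So for each $\eta>0$ there is $J$ such that

$$\sqrt{w_j}\le|m(ht)|+\eta\,\omega(ht)\qquad(j\ge J,\ t\in I_j,\ h>0). \tag{11}$$

**Lemma 3.** *Let $\|f\|_2\le M$ and $J\ge1$. There is a random variable $W_J\ge0$, not depending on $h$, with $EW_J\le C(J,M,K)$ for all $n$, such that for all $h>0$ at once*

$$\|\tilde B_h-B_h\|_2^2\le\frac{1+C(M)\epsilon_J}{\pi}\sum_{j\ge J}w_j\alpha_j+\frac{h^{2L}}nW_J .$$

*Proof.* Let $\Lambda_j=\int_{I_j}|\hat\lambda_j\hat\varphi-\varphi_f|^2$. We show that

$$\Lambda_j\le(1+C\epsilon_j)\alpha_j+\zeta_j/n,\qquad \zeta_j\ge0,\qquad E\zeta_j\le C_rj^{-r}\ \text{ for every } r, \tag{12}$$

with constants depending only on $M$ and $r$. This suffices. Indeed, Plancherel's identity gives $\pi\|\tilde B_h-B_h\|_2^2\le\sum_jw_j\Lambda_j$, and $w_j\le Ch^{2L}j^{4L}$. For the terms with $j<J$ we also use $\alpha_j\le2j/n$.

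Note that $a_j^2\le\pi M^2$. If $j>n^2$, then $\Lambda_j=a_j^2=(1+a_j^2/\sigma_j^2)\alpha_j$ and $a_j^2/\sigma_j^2\le\pi M^2j^{-1/2}$, so (12) holds. From now on let $j\le n^2$.

**Step 1: the noise.** Regard $L_2(I_j;\mathbb C)$ as a real Hilbert space. Put $Z_k(t)=e^{itX_k}-\varphi_f(t)$ and $\xi=n^{-1}\sum_kZ_k$.

For a unit vector $e$, the function $F(y)=\int_{I_j}e^{ity}\overline{e(t)}dt$ satisfies $|F|^2\le2j$ and $\int|F|^2=2\pi$. Hence

$$E\langle Z_1,e\rangle^2\le M\Big(\int|F|^4\Big)^{1/2}\le Cj^{1/2}.$$

Also $\|Z_k\|\le Cj^{1/2}$. Write $\|\cdot\|_{(r)}$ for the $r$th moment norm, with $r\ge4$. Rosenthal's inequality [12] and $j\le n^2$ give, for $l\le n$,

$$\Big\|\sum_{k\le l}\langle Z_k,e\rangle\Big\|_{(r)}\le C_r(n^{1/2}j^{1/4}+n^{1/4}j^{1/2})\le C_rn^{1/2}j^{3/8}. \tag{13}$$

The variables $\langle\sum_{k<l}Z_k,Z_l\rangle$ are martingale differences. Conditioning on $Z_l$ and using (13) bounds their moment norms by $C_rn^{1/2}j^{7/8}$. By Burkholder's inequality [12], in the form $\|\sum_ld_l\|_{(r)}^2\le C_r\sum_l\|d_l\|_{(r)}^2$, their sum has moment norm at most $C_rnj^{7/8}$.

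For the diagonal terms of $\|\xi\|^2$ we have $|\|Z_k\|-\sqrt{2j-1}|\le a_j$. Take $e=\varphi_f/a_j$, or any unit vector if $a_j=0$. We conclude that

$$\Delta=\max\Big\{\Big|\frac{\|\xi\|^2}{\sigma_j^2}-1\Big|,\ \frac{|\langle\xi,e\rangle|}{\sigma_j}\Big\}\quad\text{satisfies}\quad\|\Delta\|_{(r)}\le C_rj^{-1/8}. \tag{14}$$

**Step 2: the loss.** Drop the index $j$ and rescale so that $\sigma=1$. Then $\alpha=a^2/(1+a^2)$, and

$$|Y-1-a^2|\le\Delta(1+2a)\le2\Delta(1+a^2).$$

Suppose first that $\epsilon\le1/10$ and $\Delta\le\epsilon^2$. If $Y\le1+\epsilon$, then $a^2\le2\epsilon$, and so $\Lambda=a^2\le(1+2\epsilon)\alpha$.

If $Y>1+\epsilon$, then $\alpha\ge\epsilon/2$, $Y\ge(1+a^2)/2$ and $|\hat\lambda-\alpha|\le2\Delta/Y$. Expanding $\Lambda=\|\hat\lambda\xi-(1-\hat\lambda)\varphi_f\|^2$ gives

$$\Lambda\le\alpha+(1+a^2)(\hat\lambda-\alpha)^2+\Delta+\frac{2a\Delta}Y\le\alpha+8\Delta^2+3\Delta\le(1+8\epsilon)\alpha .$$

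Without any condition we have $(1-\hat\lambda)^2Y\le2$, so that $\Lambda\le2\|\xi\|^2+4\le6+2\Delta$. We may therefore take

$$\zeta_j=2j(6+2\Delta)\,1\{\Delta>\epsilon_j^2\ \text{ or }\ \epsilon_j>1/10\}.$$

By (14) and Markov's inequality, $E\zeta_j$ decreases faster than every power of $j$. ∎

To analyse (4), consider any sequence $h=h_n\in(0,1]$. Pass to a subsequence along which $hn^{1/(2s+1)}\to\rho_0\in[0,\infty]$. We distinguish two cases.

- **Case I:** $\rho_0>0$ or $s>L$. Put $N=n^{1/(2s+1)}$. Let $u(t)$ be $|\mu|t^L$, $|m(\rho_0t)|/\omega(\rho_0)$ or $1$, according as $\rho_0$ is zero, finite and positive, or infinite.
- **Case II:** $\rho_0=0$ and $s\le L$. Put $N=1/h$ and $u=|m|$.

In both cases $N\to\infty$. Put $c_n=\omega(hN)$ and $\nu_n=nN^{-2s-1}$. Then $\nu_n\to\nu$, where $\nu=1$ in Case I and $\nu=0$ in Case II. The functions $m(hNt)/c_n$ are bounded by $C(1+|t|)^L$. They converge locally uniformly on $(0,\infty)$ to a continuous function of modulus $u$.

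Call $\tau\ge0$ *admissible* if it is continuous, has compact support in $(0,\infty)$, and satisfies $\pi^{-1}\int t^{2s}\tau<Q^2$. Put

$$\mathcal P=\sup_{\tau\text{ admissible}}\ \frac1\pi\int_0^\infty\frac{u^2\tau}{1+\nu\tau}>0 .$$

Let $\mathcal P_n^\eta(h)$ denote (4) with $|m(ht)|+\eta\omega(ht)$ in place of $|m(ht)|$.

**Lemma 4.** *We have $\mathcal P<\infty$. Along the subsequence, for any $0\le\eta_n\to0$,*

$$\mathcal P_n^{\eta_n}(h)\sim\mathcal P\,c_n^2N^{-2s},\qquad h^{2L}/n=o(c_n^2N^{-2s}).$$

*Consequently $\mathcal P_n^{\eta_n}(h)/\mathcal P_n(h)\to1$ and $h^{2L}/(n\mathcal P_n(h))\to0$, uniformly in $0<h\le1$.*

*Proof.* Put $u_n(t)=\{|m(hNt)|+\eta_n\omega(hNt)\}/c_n$. A change of variables gives

$$\frac{\mathcal P_n^{\eta_n}(h)}{c_n^2N^{-2s}}=\inf_{\kappa>0}\Big\{Q^2\kappa^2+\frac1{\pi\nu_n}\int_0^\infty(u_n-\kappa t^s)_+^2dt\Big\}. \tag{15}$$

Apply (10) with $w=u_n^2$, $a^2=\tau$, $\sigma^2=1/\nu_n$ and $k=\kappa t^s$, and integrate. This shows that the lower limit of (15) is at least $\mathcal P$.

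In Case I we have $u_n(t)\le C(1+t)^r$ for some $0\le r<s$: take $r=0$ if $\rho_0>0$ and $r=L$ otherwise. Put $\tau_\kappa=(u/(\kappa t^s)-1)_+$. As $\kappa$ increases, $\pi^{-1}\int t^{2s}\tau_\kappa$ falls continuously from $\infty$ to $0$. Choose $\kappa$ so that it equals $Q^2$. The function $\tau_\kappa$ is an increasing limit of admissible functions, so

$$\mathcal P\ge\frac1\pi\int\frac{u^2\tau_\kappa}{1+\tau_\kappa}=Q^2\kappa^2+\frac1\pi\int(u-\kappa t^s)_+^2 .$$

The right side is finite. By dominated convergence it bounds the upper limit of (15).

In Case II, $\mathcal P=Q^2\kappa_*^2$ with $\kappa_*=\sup_{t>0}|m(t)|/t^s<\infty$. Since $\omega(t)\le t^s$, the integral in (15) vanishes at $\kappa=\kappa_*+\eta_n$. This proves the first claim.

The ratio of $h^{2L}/n$ to $c_n^2N^{-2s}$ is at most $1/N$ in Case I and at most $1/n$ in Case II. The uniform statements follow because every sequence of bandwidths has a subsequence of the kind considered. ∎

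## B Proofs of the theorems

### B.1 Proof of Theorem 1

For (i), pass to a subsequence along which $\rho$ converges in $[0,\infty]$. Apply Lemma 2 with $c=1$, take the supremum over $g$, and use the continuity of $\beta$.

For (ii), take $H$ and $\Phi$ from Lemma 1. After dilation by $b$, all supports have radius $O(b+h)$, so they lie in $\mathcal U$ for large $n$. From (1), (8) and integration by parts,

$$\hat B^+(0)=\frac{\omega(\rho)}n\sum_{i=1}^n(\bar T_\rho*H)_b(X_i),\qquad Bias\{\hat B^+(0)\}=(-1)^{s+1}\omega(\rho)b^s\int\Phi(y)f^{(s)}(by)dy. \tag{16}$$

On $\mathcal F_p$, the variance is therefore at most $V_n\|\bar T_\rho*H\|_2^2\le V_n$. The absolute bias is at most $R_n\|\Phi\|_q\le R_n(\beta(\rho)+\epsilon)$. Now let $\epsilon\to0$ slowly.

Each $H$ is smooth, even and compactly supported. Some moment of positive order is nonzero, since $H\ne\delta$. So $H$ satisfies Assumption 3. ∎

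### B.2 Proof of Theorem 2

We have $\delta-S=(-1)^sD^{2s}S$. By partial fractions, $S$ is a linear combination of functions $e^{-z|y|}$ with $\operatorname{Re}z>0$. It has $2s-2\ge L$ continuous derivatives. Its derivatives up to order $2s-1\ge s+L$ are bounded and decay exponentially.

Put $S^\flat=\chi(\sqrt b\,\cdot)S$. Then $S-S^\flat$ is smooth, and each of its derivatives tends to zero in $L_1$ and $L_2$. By (3), $H=\delta-(-1)^sD^{2s}S^\flat$. So $H$ has support of radius $O(b^{-1/2})$ and, for small $b$, order $2s$. Identity (8) holds with

$$\Phi=(-1)^s\bar T_\rho*D^sS^\flat .$$

After dilation the supports have radius $O(\sqrt b+h)$, so (16) applies.

Put $\psi^\rho=\bar T_\rho*S$. Its Fourier transform is bounded by $C(1+|t|)^{L-2s}$. By dominated convergence, $\|\psi^\rho\|_2$ and $\|D^s\psi^\rho\|_2$ are positive and continuous on $[0,\infty]$. For $0<\rho<\infty$ they equal $v(\rho)/\omega(\rho)$ and $d(\rho)/\omega(\rho)$, so $v\asymp d\asymp\omega$. By (7), uniformly in $\rho$,

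$$\|\bar T_\rho*H\|_2=\|\psi^\rho\|_2+o(1),\qquad\|\Phi\|_2=\|D^s\psi^\rho\|_2+o(1).$$

With (16), this gives the upper bounds in (i).

For the lower bound, pass to a subsequence with $\rho\to\rho_0$ and write $\psi=\psi^{\rho_0}$. For $g\in C_c^\infty$,

$$\langle\bar T_{\rho_0},g\rangle=\langle\psi,g\rangle+\langle D^s\psi,D^sg\rangle .$$

Let $g$, with $\|D^sg\|_2\le1$, approach $\psi/\|D^s\psi\|_2$ in the Sobolev space $W_2^s$. Then $\langle\bar T_{\rho_0},g\rangle-\|\psi\|_2\|g\|_2\to\|D^s\psi\|_2$. Lemma 2 with $c=\|\psi\|_2$ completes (i).

For (ii), note that $\int\Phi=0$, and $\|\Phi\|_1\le C$ by (7). We may thus replace $f^{(s)}(by)$ in (16) by $f^{(s)}(by)-f^{(s)}(0)$, which is uniformly $o(1)$ on the support of $\Phi$. The bias is $o(\omega(\rho)b^s)$, as claimed.

For the variance put $k=T_h*H_b$. Then $\int k^2f=(f(0)+o(1))\|k\|_2^2$. By the Cauchy–Schwarz inequality, $(\int kf)^2\le P(X_1\in\operatorname{supp}k)\int k^2f=o(\|k\|_2^2)$. Finally $\|k\|_2^2\sim v(\rho)^2/b$. ∎

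### B.3 Proof of Theorem 3

**Upper bound.** On $\mathcal S(s,Q)$ we have $\|f\|_2^2\le1/\pi+Q^2$, so Lemma 3 applies uniformly. Given $\eta>0$, choose $J$ so large that (11) holds and $j^{4s}\le(1+\eta)t^{2s}$ for $t\in I_j$, $j\ge J$. Apply (10) with $k=\kappa j^{2s}$, sum over $j$, and minimize over $\kappa$. This gives

$$\frac1\pi\sum_{j\ge J}w_j\alpha_j\le(1+\eta)\mathcal P_n^\eta(h)\qquad\text{for all }h.$$

Let $\eta\to0$ and $J\to\infty$ slowly with $n$. By Lemmas 3 and 4, the upper limit in (6) is at most one. This also proves the upper bound in (5).

**Lower bound.** It remains to prove the lower bound in (5), which also completes (6). By Lemma 4 it suffices to bound the minimax risk below by $(\mathcal P-o(1))c_n^2N^{-2s}$ along each subsequence considered there. As is usual for Pinsker bounds on the line (see [11]), we perturb a wide, flat density.

**Step 1: the prior.** Fix a nonzero admissible $\tau$ and $0<\epsilon<1/2$. Take a smooth compactly supported density equal to $1-\epsilon$ on $[0,1]$, and let $f_0$ be its dilation by $\ell$. Since $|f_0|_s=O(\ell^{-s-1/2})$, we can fix $\ell$ so that

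$$|f_0|_s+\Big(\frac1\pi\int t^{2s}\tau\Big)^{1/2}<Q. \tag{17}$$

Take a smooth $\chi$ supported in $[0,\ell]$ with $0\le\chi\le1$ and $\int\chi\ge(1-\epsilon)\ell$.

Let $e_k$ list the functions $\sqrt{2/\ell}\cos(ty)$ and $\sqrt{2/\ell}\sin(ty)$ on $[0,\ell]$, for $t\in(2\pi/\ell)\mathbb N$ with $\tau(t/N)>0$. Write $t_k$ for the frequency of $e_k$. These functions are orthonormal and there are $O(N)$ of them. For continuous $F$ vanishing where $\tau$ does,

$$\frac1{N\ell}\sum_kF(t_k/N)\to\frac1\pi\int F. \tag{18}$$

Define

$$g_k=\chi e_k-f_0\int\chi e_k,\qquad f_\theta=f_0+\sum_k\theta_kg_k .$$

The integrals $\int\chi e_k$ decrease faster than every power of $N$, uniformly in $k$. Also $|g_k|\le Cf_0$.

Let $\theta_k=\gamma_kz_k$, where $\gamma_k^2=\ell^{-1}N^{-2s-1}\tau(t_k/N)$. The $z_k$ are independent with a common compactly supported smooth density that has mean zero, variance one and Fisher information at most $1+\epsilon$. To obtain such a density, multiply the normal density by the square of a wide even cutoff and rescale.

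**Step 2: the perturbations.** The Fourier transform of $\chi e_k$ is a combination of the rapidly decreasing functions $\varphi_\chi(t\pm t_k)$. The ratios $t_k/N$ stay in a compact subset of $(0,\infty)$. Plancherel's identity and dominated convergence give, uniformly in $k$,

$$\|T_h*g_k-m(ht_k)\chi e_k\|_2=o(c_n),\qquad|g_k|_s\le(1+o(1))t_k^s. \tag{19}$$

Since $\int\chi e_k^2\to\ell^{-1}\int\chi$, the numbers $d_k=\langle T_h*g_k,e_k\rangle$ satisfy

$$|d_k|\ge c_n\{(1-\epsilon)u(t_k/N)-o(1)\}. \tag{20}$$

For every $r\ge0$ and every vector $\theta$, with Euclidean norm $|\theta|$,

$$\Big|\sum_k\theta_kg_k\Big|_r\le C_rN^r|\theta|,\qquad\Big\|T_h*\sum_k\theta_kg_k\Big\|_2\le Cc_n|\theta|. \tag{21}$$

The first bound follows from Leibniz's rule and orthogonality for integer $r$, and then from Hölder's inequality for other $r$. The second follows from the first and $|m(ht)|\le Cc_n(1+|t|/N)^L$.

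**Step 3: the prior concentrates on the class.** By (21), $|f_\theta-f_0|_s^2$ is a quadratic form in $z$ whose matrix has dimension $O(N)$ and operator norm $O(1/N)$. Its variance is thus $O(1/N)$. By (18) and (19), its mean is at most $\pi^{-1}\int t^{2s}\tau+o(1)$. With (17), this gives $P(|f_\theta|_s\le Q)\to1$.

Next put $\Omega(\theta)=\sup_{f_0>0}|f_\theta/f_0-1|$. The trigonometric polynomial $G=\sum_k\theta_ke_k$ has degree $O(N)$, so Nikol'skii's inequality gives $\|G\|_\infty\le CN^{1/r}\|G\|_r$. Hoeffding's inequality gives $E\|G\|_r^r\le C_r(\sum_k\gamma_k^2)^{r/2}=O(N^{-sr})$. Taking $r>\max(2,1/s)$ shows that $\Omega\to0$ in probability. Hence the event

$$\mathcal G=\{\Omega<\epsilon,\ |f_\theta|_s\le Q\}$$

has probability tending to one, and $f_\theta\in\mathcal S(s,Q)$ on it.

**Step 4: the Bayes risk.** Let the target be $T_h*f_\theta$, and draw the sample from the density

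$$\bar f_\theta=f_0+\min\{1,\epsilon/\Omega(\theta)\}(f_\theta-f_0).$$

This density equals $f_\theta$ on $\mathcal G$ and is at least $(1-\epsilon)f_0$. It is Lipschitz in each $\theta_k$, with derivative bounded by $Cf_0$ and equal to $g_k$ when $\Omega<\epsilon$. The prior mean $\mathcal I_k$ of its Fisher information for $\theta_k$ is therefore at most $\ell(1-\epsilon)^{-2}+o(1)$, uniformly in $k$.

The coefficient $\langle T_h*f_\theta,e_k\rangle$ is affine in $\theta_k$ with slope $d_k$. Apply the van Trees inequality [10] in $\theta_k$, and average over the other coordinates by Jensen's inequality. The Bayes risk for this coefficient is then at least

$$\frac{d_k^2}{n\mathcal I_k+(1+\epsilon)\gamma_k^{-2}} .$$

By Bessel's inequality, (18) and (20), every estimator satisfies

$$E\|\check B-T_h*f_\theta\|_2^2\ge\Big\{\frac{(1-\epsilon)^4}\pi\int\frac{u^2\tau}{1+\nu\tau}-o(1)\Big\}c_n^2N^{-2s}. \tag{22}$$

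As $\theta$ ranges over the smallest box supporting the prior, the targets form a compact convex subset of $L_2$. By (21), its squared diameter is $O(c_n^2N^{-2s})$. Projecting $\check B$ on this set does not increase its loss at any such $\theta$. After projection, the complement of $\mathcal G$ contributes $o(c_n^2N^{-2s})$ to the left side of (22).

The right side of (22) therefore also bounds the maximal risk over $\mathcal S(s,Q)$ from below. Let $\epsilon\to0$ and take the supremum over $\tau$. ∎

### B.4 Proof of Theorem 4

Write $\lambda=\varphi_H$. By Plancherel's identity,

$$\pi E\|\hat B^+-B_h\|_2^2=\int_0^\infty m(ht)^2\Big[\{1-\lambda(bt)\}^2|\varphi_f(t)|^2+\frac{\lambda(bt)^2(1-|\varphi_f(t)|^2)}n\Big]dt. \tag{23}$$

Put $s=L+L'$, $N=n^{1/(2s+1)}$ and $\Gamma_n(h)=\omega(hN)^2N^{-2s}$. We first show that, for large $n$,

$$M_n(h)\ge c\,\Gamma_n(h)\ge c\,Nh^{2L}/n\qquad(0<h\le1). \tag{24}$$

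For all $y>0$ we have

$$\int_1^2m(yt)^2dt\ge c\,\omega(y)^2,\qquad\int_1^2\{1-\lambda(yt)\}^2dt\ge c\min(1,y)^{2L'}.$$

Indeed, in each case the ratio of the two sides is continuous and positive, with positive limits at $0$ and $\infty$.

Fix a small $t_0>0$. If $b\ge1/N$, keep the first term of (23) on $[t_0,2t_0]$, where $|\varphi_f|\ge1/2$ and $|m(ht)|\ge ch^L$. It is at least $ch^{2L}N^{-2L'}\ge c\Gamma_n(h)$.

If $b<1/N$, keep the second term on $[t_0N,2t_0N]$, where $\lambda(bt)\ge1/2$ and, for large $n$, $|\varphi_f|\le1/2$. It is at least $c\,\omega(hN)^2N/n=c\Gamma_n(h)$. This proves (24).

By (24), for fixed $J$ the term $h^{2L}W_J/n$ of Lemma 3 contributes $O(1/N)$ to $\mathcal E_n$. It remains to bound $\sum_{j\ge J}w_j\alpha_j$.

**(i)** Fix $0<\eta<1$. For $j^2\le\eta N$, use $\alpha_j\le\sigma_j^2$ and $w_j\le C\omega(hN)^2$. For $j^2>\eta N$, use $\alpha_j\le a_j^2$ and $w_j\le C\omega(hN)^2\{j^2/(\eta N)\}^{2s}$. Since $j^2\le4t$ on $I_j$ for $j\ge2$, we obtain for large $n$

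$$\sum_jw_j\alpha_j\le C\,\Gamma_n(h)\Big\{\eta+\eta^{-2s}\int_{\eta N/4}^\infty t^{2s}|\varphi_f|^2dt\Big\}.$$

The integral tends to zero. Lemma 3 and (24) give $\limsup\mathcal E_n\le C\eta$, and $\eta$ is arbitrary.

**(ii)** Under Assumption 4 we have $|m|\ge c\,\omega$. Fix $0<\eta<1/4$. For all sufficiently large $J$, the following hold on $I_j$ for every $j\ge J$ and all $h,b>0$:

- $w_j\le(1+\eta)m(ht)^2$, by (11);
- $|\varphi_f|^2\le\eta$, by the Riemann–Lebesgue lemma;
- $\lambda(bt)$ oscillates by at most $\eta$, because $\lambda(e^y)$ is uniformly continuous.

Choose $\lambda_j$ among the values of $\lambda(bt)$ on the closure of $I_j$. If some value has modulus at most $1/2$, take one of least modulus. Otherwise take one closest to $1$. In either case, throughout $I_j$,

$$(1-2\eta)|\lambda_j|\le|\lambda(bt)|,\qquad(1-2\eta)|1-\lambda_j|\le|1-\lambda(bt)| .$$

Since $\alpha_j\le(1-\lambda_j)^2a_j^2+\lambda_j^2\sigma_j^2$, the sum $\sum_{j\ge J}w_j\alpha_j$ is at most $1+C\eta$ times the right side of (23), for every $b$. It is therefore at most $(1+C\eta)\pi M_n(h)$. Lemma 3 now gives

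$$\limsup_n\mathcal E_n\le(1+C\epsilon_J)(1+C\eta).$$

Let $J\to\infty$ and then $\eta\to0$. ∎
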